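# Solving Systems of Random Quadratic Equations at the Optimal Incremental Rate via Swept Amplitude Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-stage solver called *swept amplitude flow* (SWAF) is proposed for recovering $x\in\mathbb R^n$ from $m\approx\delta n$ Gaussian magnitudes $\psi_i=|a_i^\top x|$. Like stochastic truncated amplitude flow (STAF), it reads one equation per iteration at a cost of $O(n)$. The guarantee stated for STAF is a mean-square error of order $(1-\nu/n)^t$, for some $\nu>0$ and sufficiently large $\delta$. SWAF attains this decay along its whole trajectory for every $\nu$ below the positive root $\nu_*$ of
$$\nu_*=1-e^{-\delta\nu_*},$$
as soon as $\delta$ exceeds an explicit threshold $\delta_0$. The threshold is below $1.47$, and its numerical value is about $1.13$. A converse shows that no solver accessing the data through a small multiple of $n$ batch queries can exceed $\nu_*$, even if it chooses its batches adaptively and is given the missing signs. At every sampling ratio, $\nu_*$ is strictly larger than the exponent of the Kaczmarz form of STAF, and than that of conjugate gradients with known signs.

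**Keywords:** Phase retrieval, incremental methods, Kaczmarz algorithm, message passing, oracle complexity.

## 1 Introduction

Detectors in crystallography and optics record the magnitude of a field and lose its phase. The real Gaussian model of the resulting *phase retrieval* problem asks for $x\in\mathbb R^n\setminus\{0\}$, up to sign, given
$$\psi_i=|a_i^\top x|,\qquad 1\le i\le m,\tag{1}$$
with independent $a_i\sim\mathcal N(0,I_n)$. For large $n$, the cost of an iterative solver is governed by how many times it evaluates an equation. This paper asks how much accuracy each evaluation can buy.

*Notation.* The matrix $A$ has rows $a_i^\top$, and $\operatorname{dist}(z,x)=\min\|z\pm x\|$. Matrix norms are operator norms, $\odot$ is the entrywise product, and $\operatorname{sign}(0)=1$. Throughout, $n\to\infty$ and $m/n\to\delta>1$. "With high probability" means with probability tending to one. Constants $c,C>0$ may depend on fixed parameters but not on $n$. A bound of order $(1-\nu/n)^t$ on the squared error after $t$ evaluations is said to have *exponent* $\nu$. The number $\nu_*=\nu_*(\delta)$ is equivalently defined by
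$$\int_0^\delta e^{-\nu_*u}\,du=1.\tag{2}$$

### 1.1 Prior Art

Wirtinger flow and its truncated and amplitude-based successors [2–4] refine a spectral estimate by full gradient steps. Kaczmarz iterations [5] and STAF [1] use one equation per step. Theorem 1 of Wang, Giannakis and Chen [1] states that, for $m\ge c_0n$, STAF satisfies
$$\mathbb E\operatorname{dist}^2(z_t,x)\le\tfrac1{10}(1-\nu/n)^t\|x\|^2.\tag{3}$$

The argument in [1] iterates a one-step bound that is valid only near $x$. Tan and Vershynin [6] observed that such a bound cannot be iterated without controlling exits from that neighborhood. For the Kaczmarz method they obtained exponent $1/2$, on the event of no exit and for $m/n$ above an unspecified constant. Jeong and Güntürk [7] proved a similar result, and Huang and Wang [8] treated complex data. Arbitrary starting points are handled in [9] using fresh samples. Asymptotic effects of data reuse are studied in [10, 11].

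If the signs were known, (1) would be a linear system. Conjugate gradients would then reduce the squared error by a factor $1/\delta$ per pass [12], which is exponent $(\log\delta)/\delta$.

Approximate message passing (AMP) [13] works at small sampling ratios. From a spectral start [16–18], it reaches any *fixed* accuracy above $\delta\approx1.13$ in its Bayes-optimal form [14], and above $\pi^2/4-1$ in its amplitude form [15]. Random starts are studied in [19]. Sequential, mini-batch and partial-update versions of message passing appear in [20–22], and these are the closest precursors of SWAF. To our knowledge, they provide neither an exact recovery guarantee valid for all times nor the optimal exponent.

**Table 1: Exponents per evaluated equation.**

| $m/n$ | 1.5 | 2.3 | 5 | 10 |
|---|---|---|---|---|
| Kaczmarz form of STAF, upper bound (Proposition 1) | 0.07 | 0.24 | 0.62 | 0.92 |
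| Conjugate gradients with known signs | 0.27 | 0.36 | 0.32 | 0.23 |
| This paper, $\nu_*$ | 0.58 | 0.86 | 0.993 | 0.99995 |

### 1.2 This Paper

SWAF keeps the two stages and the per-iteration cost of STAF, and strengthens (3) in three ways.

- The exponent is any number below $\nu_*$, and a matching converse holds.
- The constant $c_0$ becomes $\delta_0<1.47$. This is below the ratio $2.3$ at which [1] reports empirical success.
- The bound holds for all $t$ simultaneously, with no expectation or stopping time, and it is stable under bounded noise.

The first stage and its threshold are assembled from known results. The contributions are the second stage, its analysis over an infinite horizon, and the converse.

*Paper outline.* Section 2 develops the algorithm and Section 3 states the results. Sections 4 and 5 prove them, with supporting arguments in the appendices. No simulations are reported.

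## 2 Algorithm: Swept Amplitude Flow

### 2.1 Stochastic Truncated Amplitude Flow

The Kaczmarz form of STAF draws $i$ with probability proportional to $\|a_i\|^2$. If $|a_i^\top z|\ge\psi_i/(1+\gamma)$, where $\gamma=0.7$, it projects $z$ onto the nearer of the hyperplanes $\{u:a_i^\top u=\pm\psi_i\}$. Its speed is limited even when all signs are correct.

**Proposition 1.** *Let*
$$\nu_{\rm K}=\min\Big\{2(1-\delta^{-1/2})^2,\ \frac{\delta^2+1}{\delta^2+\delta}\Big\}.$$
*Then $\max\{\nu_{\rm K},(\log\delta)/\delta\}<\nu_*$. If $\nu>\nu_{\rm K}$, then with high probability every neighborhood of $x$ contains a starting point from which this iteration has*
$$\sup_t\,(1-\nu/n)^{-t}\,\mathbb E\operatorname{dist}^2(z_t,x)=\infty.$$

The proof is in Appendix C. In particular, the local contraction estimate $\nu=1.5758$ given in [1] cannot hold.

### 2.2 Message-passing Initialization

Let $G,W$ be independent standard normal variables. For a clipping level $B$, put $\bar G=\min(|G|,B)$ and
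$$F(y)=c_B(y^2-1),\qquad \mathcal T=\frac F{1+F},$$
where $c_B$ is fixed by $\mathbb E[F(\bar G)(G^2-1)]=1/\delta$. As $B\to\infty$, we have $c_B\to1/(2\delta)$ and $\mathbb EF(\bar G)^2\to1/(2\delta^2)$. We take $B>1$ large enough that $|\mathcal T|<1$ and $\mathbb EF(\bar G)^2<1/\delta$.

Define $\mu_0,\tau_0>0$ by
$$\mu_0^2+\tau_0^2=1,\qquad\frac{\mu_0^2}{\tau_0^2}=\frac{1/\delta-\mathbb EF(\bar G)^2}{\mathbb E[F(\bar G)^2G^2]}.$$
Then define recursively
$$\eta_k(p,y)=y\tanh\frac{\mu_kpy}{\tau_k^2}-\frac{\mu_kp}{\mu_k^2+\tau_k^2},$$
$$c_k=\mathbb E\,\partial_p\eta_k,\qquad\mu_{k+1}=\mathbb E[G\eta_k]-c_k\mu_k,\qquad\tau_{k+1}^2=\frac{\mathbb E\eta_k^2}\delta,\tag{4}$$
with $\eta_k$ evaluated at $(\mu_kG+\tau_kW,\bar G)$ inside the expectations.

> **Algorithm 1: Initialization** (parameters $B,C_0,k_0$)
>
> 1. Set $\hat s=(\frac1m\sum_i\psi_i^2)^{1/2}$, $\bar\psi_i=\min(\psi_i/\hat s,B)$, $Z=\operatorname{diag}\mathcal T(\bar\psi_i)$ and $D=\frac1mA^\top ZA$.
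> 2. Obtain a unit vector $u_0$ by $\lceil C_0\log n\rceil$ power iterations on $D+4I$ from an independent, uniformly random start. Set $\pi_0=(I-Z)Au_0$.
> 3. For $0\le k<k_0$, set
> $$u_{k+1}=\tfrac1mA^\top\eta_k(\pi_k,\bar\psi)-c_ku_k,\qquad\pi_{k+1}=Au_{k+1}-\tfrac1\delta\eta_k(\pi_k,\bar\psi).$$
> 4. Output $z_0=\hat s\,u_{k_0}/\|u_{k_0}\|$.

This takes $O(\log n)$ passes, each of which can be executed one equation at a time. We use the following known result.

**Proposition 2** ([16], [17, Lemma 2], [18, Theorem 1]). *Let $\|x\|=1$ and let (1) hold. Run Algorithm 1 with $\hat s=1$, and with $u_0$ the exact leading unit eigenvector of $D$, signed so that $x^\top u_0\ge0$. Then, in probability, the two largest eigenvalues of $D$ converge to distinct limits, and for each fixed $k$,*
$$x^\top u_k\to\mu_k,\qquad\|u_k\|^2\to\mu_k^2+\tau_k^2.$$

The hypotheses of those results hold here. The functions $\mathcal T$ and $\eta_k$ are smooth and Lipschitz for $y\in[0,B]$, and $\mathcal T(\bar G)$ has an atom at its positive maximum. The two moment conditions on $F$ say that the spectral parameter in those papers is $\lambda^*_\delta=1$ and lies in the regime of positive overlap. Reference [18] uses empirical averages in place of $c_k$. They converge to $c_k$, so the substitution changes finitely many iterates by $o(1)$.

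### 2.3 Swept Refinement Stage

Split the equations into $K$ blocks of size $b=\lfloor m/K\rfloor$, discarding the remainder. Let $A_s\in\mathbb R^{b\times n}$ have rows $a_i^\top/\sqrt n$, and let $\Psi_s\in\mathbb R^b$ have entries $\psi_i/\sqrt n$, for $i$ in block $s$ modulo $K$. Put $\alpha=\delta/K$, and let $\theta\in(0,1)$ solve
$$\alpha(\theta+\theta^2+\dots+\theta^K)=1.\tag{5}$$

> **Algorithm 2: Swept amplitude flow (SWAF)**
>
> 1. Obtain $z_0$ from Algorithm 1. Set $v_{-j}=\alpha z_0$ and $r_{-j}=0$ for $1\le j\le K$.
> 2. For $s=0,1,\dots$, set
> $$\begin{aligned}z_s&=\textstyle\sum_{j=1}^K\theta^jv_{s-j},&p_s&=A_sz_s-\theta^Kr_{s-K},\\ r_s&=\Psi_s\odot\operatorname{sign}(p_s)-p_s,&v_s&=\alpha z_s+A_s^\top r_s.\end{aligned}\tag{6}$$

One *iteration* computes one entry of $p_s$ and of $r_s$, and adds the corresponding row to $v_s$. This is one inner product and one vector update, as in STAF. The estimate is refreshed $K$ times per pass, and after $t$ iterations it is $\hat z_t=z_{\lfloor t/b\rfloor}$. The working memory is $O(Kn+m)$.

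Storing one vector per block is familiar from Finito and MISO [23]. The term $\theta^Kr_{s-K}$ is an Onsager correction [13], and signs are read from the corrected prediction as in [15].

The weights have the following motivation, which the proofs do not use. If $z_s$ has squared error $\epsilon_s$, then $v_s/\alpha$ should have squared error $\epsilon_s/\alpha$, with orthogonal errors across blocks. Inverse-variance averaging gives $1/\epsilon_s=\alpha\sum_{j=1}^K1/\epsilon_{s-j}$. By (5), this is solved by $\epsilon_s=\theta^s$.

## 3 Main Results

For $0<q<1$, let $P\sim\mathcal N(0,q)$ and $G-P\sim\mathcal N(0,1-q)$ be independent. Define
$$J(q)=\mathbb E\big(\mathbb E[G\mid P,|G|]-P\big)^2,\qquad\delta_0=\sup_{0<q<1}\frac{q(1-q)}{J(q)}.\tag{7}$$
This is the Bayes-optimal AMP threshold, evaluated numerically as about $1.13$ in [14]. Appendix B verifies that $1\le\delta_0\le\pi^2/4-1<1.47$.

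We allow arbitrary bounded noise, meaning nonnegative data with
$$\max_i\big|\psi_i-|a_i^\top x|\big|\le\omega.\tag{8}$$

**Theorem 1 (Exact recovery at exponent $\nu_*$).** *Fix $\delta>\delta_0$ and $0<\nu<\nu_*(\delta)$. There are parameters $K,B,C_0,k_0$ and constants $c,C$, depending only on $\delta$ and $\nu$, with the following property. For any fixed $x$ and data obeying (8) with $\omega\le c\|x\|$, with high probability*
$$\operatorname{dist}^2(\hat z_t,x)\le\frac1{10}\Big(1-\frac\nu n\Big)^t\|x\|^2+C\omega^2\qquad\text{for all }t\ge0.\tag{9}$$

Few blocks are needed to obtain most of the gain. The proof gives every exponent below $\alpha^{-1}\log(1/\theta)$, which is about $0.75$ for $\delta=2.3$ and $K=10$.

For the converse, an *$R$-round solver* is any measurable, possibly randomized procedure that is given the signed data $Ax$ and makes at most $R$ adaptive queries of two kinds.

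- **Evaluation.** It names $z\in\mathbb R^n$ and a set $S$ of equations, and receives $(a_i^\top z)_{i\in S}$. The charge is $|S|$.
- **Combination.** It names $f\in\mathbb R^m$ and receives $A^\top f$. There is no charge.

Its computation and memory are unrestricted.

**Theorem 2 (Optimality).** *Fix $\delta>1$ and $\nu>\nu_*(\delta)$, and let $x$ be uniform on the unit sphere and independent of $A$. There is $c>0$ such that the following holds for large $n$. For every $R$-round solver with $R\le cn$, its output $\hat z$ and total charge $t$ satisfy*
$$\operatorname{dist}^2(\hat z,x)\ge c\,(1-\nu/n)^t$$
*with probability at least $1-e^{-cn}$.*

SWAF belongs to this class. Its first stage uses $O(\log n)$ rounds and charge $O(n\log n)$, and its second stage uses two rounds per block. Suppose $\delta>\delta_0$ and $\log n\ll\log(1/\epsilon)\ll n$. Then the least charge at which solvers with $o(n)$ rounds reach relative error $\epsilon$ is
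$$\Big(\frac2{\nu_*(\delta)}+o(1)\Big)\,n\log\frac1\epsilon.$$

Some limit on $R$ is necessary, because $m$ combination queries reveal $A$. Methods that move their query point after every equation therefore fall outside Theorem 2. This is why the Kaczmarz form of STAF is treated separately in Proposition 1.

## 4 Proof for Theorem 1

The theorem follows from one statement about each stage.

**Proposition 3 (Initialization).** *Let $\delta>\delta_0$ and $\epsilon>0$. There are $B,C_0,k_0$ and $c>0$ such that, if $\omega\le c\|x\|$, Algorithm 1 gives $\operatorname{dist}(z_0,x)\le\epsilon\|x\|$ with high probability.*

**Proposition 4 (Local error contraction).** *Let $\delta>1$, $K\ge1$ and $\sqrt\theta<\rho<1$. There are $c,C>0$ such that, for fixed $x$ and large $n$, the following holds with probability at least $1-e^{-cn}$. For every $z_0$ and all data obeying (8) with $\operatorname{dist}(z_0,x)+\omega\le c\|x\|$, the iterates (6) satisfy*
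$$\operatorname{dist}(z_s,x)\le C\big(\rho^s\operatorname{dist}(z_0,x)+\omega\big)\qquad\text{for all }s\ge0.$$

These are proved in Appendices B and A, respectively. Proposition 4 is uniform in $z_0$, so both stages may use the same equations.

Choose $\nu<\nu'<\nu_*$. As $K\to\infty$,
$$\alpha\sum_{j=1}^Ke^{-\alpha\nu'j}\to\int_0^\delta e^{-\nu'u}\,du>1.$$
Comparing with (5), we can fix $K$ so that $\theta<e^{-\alpha\nu'}=:\rho^2$. Since $b/n\to\alpha$, for large $n$ and all $t$ we have
$$\rho^{2\lfloor t/b\rfloor}\le\rho^{-2}e^{-\alpha\nu't/b}\le\rho^{-2}(1-\nu/n)^t.$$
Let $c,C$ be the constants of Proposition 4. Apply Proposition 3 with $\epsilon\le c/2$ so small that $2C^2\rho^{-2}\epsilon^2\le1/10$. For small enough $\omega/\|x\|$, squaring the bound of Proposition 4 gives (9). ∎

## 5 Proof for Theorem 2

The proof uses rotation invariance and Gaussian conditioning, as in lower bounds for matrix–vector queries [25], together with the method of mixtures [26]. Optimality of AMP among methods making a bounded number of full passes is proved in [24]. Here the charge is counted per equation, and the number of rounds may be proportional to $n$.

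**Step 1: Reduction to a span.** Fix a unit vector $q_0$. Write $x=Oq_0$ and $A=\bar AO^\top$, where $\bar A$ is Gaussian and $O$ is an independent Haar orthogonal matrix. Append $R+1$ spare independent Gaussian rows to $\bar A$, so that it has $m'=m+R+1$ rows.

We generate $O$ as the solver runs. We maintain orthonormal vectors $f_1,\dots,f_j\in\mathbb R^{m'}$, the space $\mathcal U=\operatorname{span}\{\bar A^\top f_k:k\le j\}$, and the restriction of $O$ to $\mathcal U$.

- Suppose a combination query, padded with zeros, is outside the span of the $f_k$. Extend the list by Gram–Schmidt, and map the new direction of $\mathcal U$ to a uniform unit vector orthogonal to the old $O\mathcal U$.
- Suppose an evaluation point or the output, call it $z$, is outside $O\mathcal U$. Extend the list by the coordinate vector of an unused spare row. The new direction of $\mathcal U$ is uniform in the old $\mathcal U^\perp$. Map it to the normalized component of $z$ orthogonal to the old $O\mathcal U$.

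Both rules follow the conditional law of a Haar matrix given its restriction to $\mathcal U$. The law of the experiment is therefore unchanged.

Apart from independent randomness, the solver's answers are determined by $\bar Aq_0$, by the Gram matrix of the vectors $\bar A^\top f_k$, and by their inner products with the charged rows. Its error is at least the distance from $q_0$ to the final $\mathcal U$. By adding spare rows at the end, we may assume that the list has exactly $R+1$ vectors.

**Step 2: Independent coordinates.** Put $g_0=\bar Aq_0$. Let $\chi_jq_j$, with $\chi_j>0$ and $\|q_j\|=1$, be the component of $\bar A^\top f_j$ orthogonal to $q_0,\dots,q_{j-1}$. Let $\Pi_j$ project onto $\{f_1,\dots,f_j\}^\perp$.

The vector $f_j$ is determined by independent randomness and by the vectors $\bar Aq_k$ and $\bar A^\top f_k$ with $k<j$. Given these, the compression of $\bar A$ to the complements of the earlier $f_k$ and $q_k$ is standard Gaussian, by induction on $j$. Hence $\chi_j^2$ is chi-squared with $n-j$ degrees of freedom, and $\Pi_j\bar Aq_j$ is an independent standard normal vector on the range of $\Pi_j$.

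Complete that vector to $g_j\sim\mathcal N(0,I_{m'})$ by adding independent components along $f_1,\dots,f_j$. All the $g_j$ and $\chi_j$ are then independent, and
$$\bar Aq_j=\chi_jf_j+\Pi_jg_j,\qquad\bar A^\top f_j=\chi_jq_j+\sum_{k<j}(f_j^\top g_k)\,q_k.\tag{10}$$

By (10), the interaction can be simulated from independent randomness and the following information:

- the vector $g_0$ and the numbers $\chi_k$;
- the products $f_l^\top g_k$ among the vectors introduced so far;
- the entries of $g_k$ at equations charged *after* $f_k$ was introduced.

Thus each $g_k$ is observed through adaptively chosen linear functionals. Let $\mathcal V_k$ be their current span, and let $t_j$ be the accumulated charge when $f_j$ is introduced. Just after that step, every $\mathcal V_k$ with $k\le j$ contains $f_1,\dots,f_j$, and
$$\dim\mathcal V_0=m',\qquad\dim\mathcal V_k\le\min(m,t_j-t_k)+R+1\quad(1\le k\le j).\tag{11}$$

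Define
$$\zeta_0=1,\qquad\chi_j\zeta_j=-\sum_{k<j}\zeta_kf_j^\top g_k,\qquad\Lambda_j=\sum_{k\le j}\zeta_k^2.$$
By (10), the vector $\sum_k\zeta_kq_k$ is orthogonal to $\mathcal U$. Its inner product with $q_0$ is $1$, so
$$\operatorname{dist}^2(\hat z,x)\ge1/\Lambda_{R+1}.\tag{12}$$

**Step 3: A bound on what has been observed.** Fix a small $\epsilon>0$. In Steps 3 and 4, $C$ depends only on $\delta$, and $R/n$ is sufficiently small in terms of $\epsilon$. For $\beta\in\mathbb R^{R+2}$, put
$$M(\beta)=\sum_k\beta_kP_{\mathcal V_k}g_k,\qquad V(\beta)=\sum_k\beta_k^2P_{\mathcal V_k},$$
where $P_{\mathcal V}$ is the orthogonal projector onto $\mathcal V$.

Fix a unit vector $\beta$, so that $V\preceq I$, and reveal the functionals one at a time. Each new functional adds a predictable unit direction to some $\mathcal V_k$, and the coordinate of $g_k$ in that direction is conditionally standard normal. So $\exp(\lambda^\top M-\frac12\lambda^\top V\lambda)$ is a martingale for every $\lambda$. Averaging over $\lambda\sim\mathcal N(0,\epsilon I)$ gives the mean-one martingale
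$$\frac{\exp\big(\frac\epsilon2M^\top(I+\epsilon V)^{-1}M\big)}{\sqrt{\det(I+\epsilon V)}}\ \ge\ \exp\Big(\frac\epsilon2\Big(\frac{\|M\|^2}{1+\epsilon}-\operatorname{tr}V\Big)\Big).$$
By the maximal inequality, $\|M\|^2\le(1+\epsilon)(\operatorname{tr}V+\epsilon n)$ at all times, except with probability $e^{-\epsilon^2n/2}$.

Take a union bound over an $\epsilon$-net of the sphere with at most $(3/\epsilon)^{R+2}\le e^{\epsilon^2n/4}$ points. On the resulting event, the linear map $M$ has norm at most $C\sqrt n$. The quadratic form $\|M\|^2-\operatorname{tr}V$ thus has norm at most $Cn$. Passing from the net to the sphere gives
$$\|M(\beta)\|^2\le\sum_k\beta_k^2\dim\mathcal V_k+C\epsilon n\|\beta\|^2\tag{13}$$
for all $\beta$ and all times.

The triangular array $N_{lk}=f_l^\top g_k$, $1\le l\le k$, has independent standard normal entries, because $f_1,\dots,f_k$ are chosen before $g_k$ is drawn. A net argument and chi-squared tail bounds give $\|N\|\le\epsilon\sqrt n$ and $\min_j\chi_j^2\ge(1-\epsilon)n$, except with probability $e^{-cn}$.

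**Step 4: A renewal inequality.** Just after $f_j$ is introduced, let $M=M(\zeta_0,\dots,\zeta_j,0,\dots,0)$. For $1\le l\le j$, the inclusion $f_l\in\mathcal V_k$ gives
$$f_l^\top M=\sum_{k\le j}\zeta_kf_l^\top g_k=-\chi_l\zeta_l+\sum_{k=l}^jN_{lk}\zeta_k.$$
The $f_l$ are orthonormal, so
$$\sqrt{(1-\epsilon)n(\Lambda_j-1)}\le\|M\|+\epsilon\sqrt{n\Lambda_j}.$$
Squaring, and using (11) and (13), yields
$$(1-C\epsilon)\Lambda_j\le1+\delta+\sum_{k=1}^j\zeta_k^2\min\Big(\delta,\frac{t_j-t_k}n\Big).\tag{14}$$

Let $E(u)=\sum_{k\ge1:\,t_k\le un}\zeta_k^2$. Applying (14) to the last $j$ with $t_j\le un$, if there is one, we obtain
$$(1-C\epsilon)E(u)\le1+\delta+\int_{u-\delta}^uE(v)\,dv\qquad(u\ge0).$$
Hence the finite number $\Gamma=\sup_{u\ge0}e^{-\nu u}E(u)$ satisfies
$$\Big(1-C\epsilon-\int_0^\delta e^{-\nu v}\,dv\Big)\Gamma\le1+\delta.$$
The integral is less than $1$ because $\nu>\nu_*$. For small $\epsilon$, $\Gamma$ is therefore bounded by a constant depending on $\delta$ and $\nu$. Now $\Lambda_{R+1}\le1+\Gamma e^{\nu t/n}$, and (12) completes the proof. ∎

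## 6 Concluding Remarks

A cyclic sweep with geometric weights solves the real Gaussian system at every exponent below the root of $\nu=1-e^{-\delta\nu}$. No adaptive choice of batches does better in the oracle model of Section 3.

Several questions remain. The second stage works for all $\delta>1$ with exponentially small failure probability, whereas the first needs $\delta>\delta_0$ and its failure probability is only shown to vanish. The converse does not cover methods that change their query point at every equation. Complex data and coded diffraction patterns are not treated.

## Appendix A: Proof of Proposition 4

Assume $\|x\|=1$, and choose the sign of $x$ nearer to $z_0$. Put
$$h_s=z_s-x,\quad w_s=v_s-\alpha x,\quad d_s=A_sx-p_s,\quad e_s=\Psi_s\odot\operatorname{sign}(p_s)-A_sx.$$
By (5), the recursion (6) becomes
$$\begin{aligned}h_s&=\textstyle\sum_{j=1}^K\theta^jw_{s-j},&d_s&=\theta^Kr_{s-K}-A_sh_s,\\ r_s&=d_s+e_s,&w_s&=\alpha h_s+A_s^\top r_s.\end{aligned}\tag{15}$$

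This is a $K$-periodic linear system with state $\xi_s=(w_{s-j},r_{s-j})_{j=1}^K$ and input $e_s$. Let $T_{s,\sigma}$ map $\xi_\sigma$ to $\xi_s$ under zero input. For $\sigma<s$, let $H_{s,\sigma}$ be the $b\times b$ matrix giving the contribution of $e_\sigma$ to $d_s$.

We show that $T_{s,\sigma}$ decays at the claimed rate, and that small submatrices of $H_{s,\sigma}$ have small norm. The second fact prevents sign errors from sustaining one another.

### A.1 A solvable model

Consider the Hilbert space whose orthonormal basis consists of the finite words in $K$ letters. Let $\Omega$ be the empty word, and let $\mathsf L_k$ prepend the letter $k$, with indices modulo $K$. Then
$$\mathsf L_k^*\mathsf L_l=\mathbf 1_{k=l}\,I,\qquad\mathsf L_k^*\Omega=0.$$
Put $\mathsf A_k=\mathsf L_k^*+\sqrt\alpha I$, $\mathsf W_k=\mathsf A_k^*\mathsf A_k$ and $W_k=A_k^\top A_k$.

We use the strong asymptotic freeness of Wishart matrices. For every fixed noncommutative polynomial $Q$ in $K$ variables, in probability,
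$$\tfrac1n\operatorname{tr}Q(W)\to\langle\Omega,Q(\mathsf W)\Omega\rangle,\qquad\|Q(W)\|\le\|Q(\mathsf W)\|+o(1).\tag{16}$$
The $\mathsf W_k$ are the standard realization of freely independent free Poisson variables of rate $\alpha$, which gives the first statement [27]. The second follows from the strong asymptotic freeness of GOE and deterministic matrices [28], because the $A_k$ are, up to scaling, off-diagonal blocks of one GOE matrix.

**Lemma 1.** *Run (15) with $\mathsf A_s,\mathsf A_s^*$ in place of $A_s,A_s^\top$.*

*(a) With zero input, $\|\xi_s\|\le C(s+1)\theta^{s/2}\|\xi_0\|$.*

*(b) With zero initial state and the single input $e_\sigma=\Omega$, we have $\langle\Omega,h_{\sigma+iK}\rangle=\sqrt\alpha\,\theta^K\mathbf 1_{i=1}$ for $i\ge1$.*

*Proof.* For $s\ge-K$, define $y_s$ by $w_s=\sqrt\alpha\,y_s+\mathsf L_sr_s$. For $s\ge0$, (15) gives
$$y_s=\sqrt\alpha\,h_s+r_s=e_s+\theta^Kr_{s-K}-\mathsf L_s^*h_s.$$
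Substitute $h_s=\sum_j\theta^j(\sqrt\alpha\,y_{s-j}+\mathsf L_{s-j}r_{s-j})$. Since $\mathsf L_s^*\mathsf L_{s-j}=\mathbf 1_{j=K}I$, the term $\theta^Kr_{s-K}$ cancels, and the system becomes triangular:
$$y_s=e_s-\sqrt\alpha\,\mathsf L_s^*\sum_{j=1}^K\theta^jy_{s-j},\tag{17}$$
$$r_s=\Big(y_s-\alpha\sum_{j=1}^K\theta^jy_{s-j}\Big)-\sqrt\alpha\sum_{j=1}^K\theta^j\mathsf L_{s-j}r_{s-j}.\tag{18}$$

Let $Y_{s,\sigma}$ and $X_{s,\sigma}$ be the responses of (17) and (18) at time $s$ to a forcing term at time $\sigma$. Both equal $I$ for $s=\sigma$ and vanish for $s<\sigma$. For $s>\sigma$, expanding along the first step for $Y$ and the last step for $X$ gives
$$Y_{s,\sigma}^*=-\sqrt\alpha\sum_j\theta^j\mathsf L_{\sigma+j}Y_{s,\sigma+j}^*,\qquad X_{s,\sigma}=-\sqrt\alpha\sum_j\theta^j\mathsf L_{s-j}X_{s-j,\sigma}.$$
In each sum the $K$ isometries have orthogonal ranges. By induction on $s-\sigma$ and (5), both squared norms are at most
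$$\alpha\sum_{j=1}^K\theta^{2j}\theta^{s-\sigma-j}=\theta^{s-\sigma}.$$

The initial state enters (17) and (18) as forcing of size $O(\|\xi_0\|)$ at times $0,\dots,K-1$. Hence $\|y_s\|\le C\theta^{s/2}\|\xi_0\|$. Then (18) gives $\|r_s\|\le C(s+1)\theta^{s/2}\|\xi_0\|$, which proves (a).

In case (b), (17) and $\mathsf L_s^*\Omega=0$ give $y_s=\mathbf 1_{s=\sigma}\Omega$. Therefore $\langle\Omega,w_s\rangle=\sqrt\alpha\,\mathbf 1_{s=\sigma}$, and the formula for $h_s$ proves (b). ∎

### A.2 Transfer to the Gaussian matrices

Let $\|H\|_\kappa$ be the largest norm of a submatrix of $H$ with at most $\kappa b$ rows and at most $\kappa b$ columns. Fix $\rho_1\in(\sqrt\theta,\rho)$.

**Lemma 2.** *There are $\kappa,c,C>0$ such that, for large $n$ and with probability at least $1-e^{-cn}$, we have $\max_k\|A_k\|\le2+\sqrt\alpha$ and, for all $s>\sigma\ge0$,*
$$\|T_{s,\sigma}\|+\|H_{s,\sigma}\|\le C\rho_1^{s-\sigma},\tag{19}$$
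$$\sum_{0\le\sigma<s}\rho^{\sigma-s}\|H_{s,\sigma}\|_\kappa\le\tfrac14.\tag{20}$$

*Proof.* The bound on $\|A_k\|$ is standard. On the set where it holds, norms and normalized traces of fixed polynomials in the $A_k,A_k^\top$ are $O(1)$-Lipschitz for the Frobenius norm. The entries have variance $1/n$. By Lipschitz extension and Gaussian concentration, any limiting bound on such a quantity therefore holds, up to a fixed slack, with probability $1-e^{-cn}$.

*Decay.* Let $N$ be a multiple of $K$. Each of the $(2K)^2$ blocks of $T_{N,0}$ has one of the forms
$$Q(W),\qquad A_kQ(W),\qquad Q(W)A_l^\top,\qquad\theta^N\mathbf 1_{k=l}I+A_kQ(W)A_l^\top.$$
The same expressions describe the model. We have $\|A_kQA_l^\top\|=\|W_k^{1/2}QW_l^{1/2}\|$, with similar identities for the one-sided products and in the model.

Approximate the square root uniformly by polynomials, and treat $\theta^NI$ by the triangle inequality. Then (16) and Lemma 1(a) give
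$$\|T_{N,0}\|\le C(N+1)\theta^{N/2}+o(1),$$
with $C$ independent of $N$. Fix $N$ so that the first term is below $\rho_1^N/2$. Then $\|T_{N,0}\|\le\rho_1^N$ with probability $1-e^{-cn}$.

Every $T_{s,\sigma}$ is a power of $T_{N,0}$ multiplied by fewer than $2N$ bounded one-step maps. Also, $H_{s,\sigma}$ is $T_{s,\sigma+1}$ composed with two bounded maps. This proves (19).

*Vanishing traces.* By induction, the contribution of $e_\sigma$ to $h_s$ is $Q_s(W)A_\sigma^\top e_\sigma$ for a polynomial $Q_s$. For $s=\sigma+lK$, unrolling (15) gives
$$H_{s,\sigma}=\theta^{lK}I-\sum_{i=1}^l\theta^{(l-i)K}A_\sigma Q_{\sigma+iK}(W)A_\sigma^\top.$$
By (16), the identity $\mathsf A_\sigma\Omega=\sqrt\alpha\,\Omega$, and Lemma 1(b),
$$\tfrac1b\operatorname{tr}\big(Q_{\sigma+iK}(W)W_\sigma\big)\to\alpha^{-1/2}\langle\Omega,Q_{\sigma+iK}(\mathsf W)\mathsf A_\sigma^*\Omega\rangle=\theta^K\mathbf 1_{i=1}.$$
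Hence $\frac1b\operatorname{tr}H_{s,\sigma}\to0$ for fixed $s>\sigma$ with $s\equiv\sigma\pmod K$.

*Small submatrices.* Fix $s>\sigma$ and $\epsilon>0$, and write $H=H_{s,\sigma}$. Replace each $A_k$ by $O_kA_k$, with independent Haar matrices $O_k\in SO(b)$. This preserves the joint law and turns $H$ into $O_sHO_\sigma^\top$.

Condition on $A$. We may assume that $\|H\|\le C$, and that $|\operatorname{tr}H|\le\epsilon b$ if $s\equiv\sigma$. For unit vectors $u,v$, the mean of $u^\top O_sHO_\sigma^\top v$ is $0$ if $s\not\equiv\sigma$, and is $u^\top v\operatorname{tr}H/b$ otherwise. This function is $O(1)$-Lipschitz in the rotations. By concentration on $SO(b)$ [29], its modulus exceeds $2\epsilon$ with probability at most $2e^{-c\epsilon^2b}$.

Take $1/4$-nets of the unit spheres on all supports of size $\lfloor\kappa b\rfloor$. They give at most $(9e/\kappa)^{2\kappa b}$ pairs $(u,v)$. For small $\kappa$, a union bound yields $\|H\|_\kappa\le4\epsilon$ with probability $1-e^{-cn}$.

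By (19), the terms of (20) with $s-\sigma$ above a large constant sum to at most $1/8$. By periodicity, the remaining terms involve finitely many matrices. Choosing $\epsilon$ and then $\kappa$ small bounds their sum by $1/8$. ∎

### A.3 Control of the sign errors

Choose $\ell>0$ with $\mathbb P(|G|\le\ell)\le\kappa/4$. With probability $1-e^{-cn}$, each block has at most $\kappa b/2$ equations with $|a_i^\top x|\le\ell$. The rest of the argument is deterministic on this event and that of Lemma 2.

Write $e_s=e_s'+e_s''$, where
$$e_s'=|A_sx|\odot\operatorname{sign}(p_s)-A_sx,\qquad\|e_s''\|\le\omega\sqrt{b/n}.$$
Let $S_s$ be the support of $e_s'$. On $S_s$ the predicted sign is wrong, so $|(d_s)_i|\ge|(A_sx)_i|=|(e_s')_i|/2$. Consequently
$$\|e_s'\|\le2\|(d_s)_{S_s}\|,\qquad|S_s|\le\frac{\kappa b}2+\frac{n\|d_s\|^2}{\ell^2}.\tag{21}$$

Put $\beta_s=\rho^s\|h_0\|+\omega$, and note that $\beta_\sigma\le\rho^{\sigma-s}\beta_s$ for $\sigma\le s$. Since $\|\xi_0\|\le C\|h_0\|$, (19) gives a constant $C_1$ such that
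$$\Big\|d_s-\sum_{\sigma<s}H_{s,\sigma}e_\sigma'\Big\|\le C_1\beta_s.\tag{22}$$

We claim that $|S_s|\le\kappa b$ and $\|e_s'\|\le4C_1\beta_s$ for all $s$. Suppose this holds before time $s$. Then (19) and (22) give $\|d_s\|\le C_2\beta_s\le C_2\beta_0$, with $C_2$ independent of $s$. If $\beta_0$ is below a small constant, (21) gives $|S_s|\le\kappa b$. Now (20) applies to the rows $S_s$ and the columns $S_\sigma$, and
$$\|e_s'\|\le2\Big(C_1\beta_s+4C_1\sum_{\sigma<s}\|H_{s,\sigma}\|_\kappa\,\beta_\sigma\Big)\le4C_1\beta_s.$$
This proves the claim.

Thus $\|e_s\|\le C\beta_s$ for all $s$. A last application of (19) gives
$$\|h_s\|\le C\rho_1^s\|h_0\|+C\sum_{\sigma<s}\rho_1^{s-\sigma}\beta_\sigma\le C'\beta_s.\qquad∎$$

## Appendix B: Proof of Proposition 3 and Bounds on $\delta_0$

**State evolution.** In (4), put
$$q=\frac{\mu_k^2}{\mu_k^2+\tau_k^2},\qquad P=\frac{\mu_k(\mu_kG+\tau_kW)}{\mu_k^2+\tau_k^2}.$$
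The pair $(P,G)$ has the law used in (7). Gaussian integration by parts in $W$ gives
$$\mu_{k+1}=\mathbb E[(G-\mu_kW/\tau_k)\eta_k]=\frac{\mathbb E[(G-P)\eta_k]}{1-q}.$$
For $B=\infty$ we have $\eta_k=\mathbb E[G\mid P,|G|]-P$, so
$$\frac{\mu_{k+1}^2}{\tau_{k+1}^2}=\frac{\delta J(q)}{(1-q)^2}\ge\frac\delta{\delta_0}\cdot\frac{\mu_k^2}{\tau_k^2}.$$
Hence $\mu_k/\tau_k\to\infty$. For fixed $k$, the values at finite $B$ converge to these as $B\to\infty$, by dominated convergence. Choose $k_0$ and then $B$ large. By Proposition 2, the idealized run has relative error at most $\epsilon/2$ with high probability.

**The actual run.** Take $\|x\|=1$. Then $\hat s=1+O(\omega)+o(1)$, so the clipped data differ from their ideal values by $O(\omega)+o(1)$, uniformly in $i$. With high probability $\|A\|^2<4m$. So $D+4I$ is positive definite, and $D$ is within $O(\omega)+o(1)$ of its ideal value.

For small $\omega$ the eigengap persists. The power method with large $C_0$ then returns the ideal eigenvector, up to sign, within $O(\omega)+o(1)$ with high probability. The remaining $k_0$ steps are odd in $(u,\pi)$ and $O(1)$-Lipschitz in $(u,\pi/\sqrt m,\bar\psi/\sqrt m)$. The output therefore changes by $O(\omega)+o(1)$, up to sign. ∎

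**Bounds on $\delta_0$.** Since $J(q)\le1-q$, we have $\delta_0\ge1$. The upper bound is the threshold found in [15], and we include a direct check.

Write $q=\sin^2\varphi$, $U=P/\sqrt q$ and $f=\cos\varphi+\varphi\sin\varphi$, so that $\mathbb E|GU|=2f/\pi$. The function $\eta=|G|\operatorname{sign}U-(2f/\pi)U$ depends only on $(P,|G|)$, and
$$\mathbb E[(G-P)\eta]=\frac{2\varphi}\pi(1-q),\qquad\mathbb E\eta^2=1-\frac{4f^2}{\pi^2}.$$
By Cauchy–Schwarz, $J(q)\ge(\mathbb E[(G-P)\eta])^2/\mathbb E\eta^2$. With $\lambda=\pi^2/4-1$, it therefore suffices to show that
$$\Delta(\varphi)=\lambda\varphi^2\cot^2\varphi+f^2-\pi^2/4\ge0\qquad\text{on }(0,\pi/2).$$

The function $\Delta$ vanishes at both ends, and
$$\Delta'=2\varphi\cos\varphi\,(f-\lambda g),\qquad g=\frac{\varphi-\sin\varphi\cos\varphi}{\sin^3\varphi}.$$
Expanding in $q$ gives
$$f-\lambda g=\sum_{k\ge0}\binom{2k}k4^{-k}\Big(\frac1{(2k-1)^2}-\frac{2\lambda}{2k+3}\Big)q^k.$$
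The coefficients are positive for $k\le1$ and negative for $k\ge2$, so $(f-\lambda g)/q^2$ is decreasing. Thus $\Delta$ first increases and then decreases, and it is nonnegative. ∎

## Appendix C: Proof of Proposition 1

Suppose $\|z_0-x\|<\frac\gamma{1+\gamma}\min_i\psi_i/\|a_i\|$. Then all signs are correct and no step is truncated. The error obeys $h_{t+1}=(I-P_{i_t})h_t$, where $P_i=a_ia_i^\top/\|a_i\|^2$. Its norm cannot increase, so this regime persists.

Thus $\mathbb Eh_th_t^\top=\Phi^t(h_0h_0^\top)$, where the map $\Phi(X)=\mathbb E(I-P_i)X(I-P_i)$ is self-adjoint on symmetric matrices. If the supremum in the proposition were finite for all nearby $z_0$, then $\Phi$ would have spectral radius at most $1-\nu/n$.

Put $\Sigma=n\,\mathbb EP_i=nA^\top A/\|A\|_F^2$. The Rayleigh quotient of $\Phi$ and Jensen's inequality would give
$$\nu\operatorname{tr}X^2\le2\operatorname{tr}(\Sigma X^2)-\tfrac1n(\operatorname{tr}\Sigma X)^2$$
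for all symmetric $X$. We make two choices of $X$.

- The projector onto a bottom eigenvector of $\Sigma$ gives $\nu\le2\lambda_{\min}(\Sigma)=2(1-\delta^{-1/2})^2+o(1)$.
- The choice $X=2I-\Sigma$, with the Marchenko–Pastur moments $1$, $1+\delta^{-1}$ and $1+3\delta^{-1}+\delta^{-2}$, gives $\nu\le(\delta^2+1)/(\delta^2+\delta)+o(1)$.

Together these contradict $\nu>\nu_{\rm K}$.

It remains to compare the exponents. From $e^{\delta-1}>\delta$ and (2) we get $\nu_*>1-1/\delta>(\log\delta)/\delta$. For $\delta\le9$, we have $2(1-\delta^{-1/2})^2\le1-1/\delta$. For $\delta\ge9$, we have $1-\nu_{\rm K}\ge0.8/\delta>e^{1-\delta}>1-\nu_*$. ∎
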